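# A Sharp Threshold for Kernel Bandwidth Selection by the .632 and .632+ Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudoit and van der Laan (2003) prove that cross-validated selectors are asymptotically optimal, and remark that their framework can accommodate the .632 bootstrap. This article shows that the optimality does not extend to that estimator, and determines how it fails for the Nadaraya–Watson predictor. We assume bounded noisy outcomes, a smooth positive design density and a smooth nonconstant regression function on the $d$-dimensional torus, a radial log-concave kernel $W$, and a fine grid of bandwidths $h$.

For the squared error loss, the outcome is decided by $\rho=W(0)\int W/\int W^2$. On grids with $nh^d\to\infty$, the ratio of the selected excess risk to the oracle's converges to an explicit constant larger than one if $\rho<e-1/2$, and diverges otherwise. If $\rho>e-1/2$ and the grid extends down to order $n^{-1/d}$, the selected predictor is inconsistent for every distribution in the model. For the Gaussian kernel on these wider grids, the ratio tends to about 1.020 when $d=1$ and 1.325 when $d=2$, and the predictor is inconsistent when $d\ge3$. The .632+ correction changes none of these conclusions. Inconsistency above the threshold also holds for binary classification with the indicator loss, given a positive kernel and a regular decision boundary.

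**Keywords:** Bandwidth selection, bootstrap, classification, cross-validation, minimal penalty, risk estimation.

## 1 Introduction

Risk estimators based on sample reuse serve both to choose a predictor and to report its error. Dudoit and van der Laan (2003) study the two tasks in one framework, where a random vector $S_n$ divides the data into training and validation sets. For bounded losses and large enough validation sets, they show that the cross-validated selector does asymptotically as well as an oracle that knows the distribution. They also allow $S_n$ to record bootstrap multiplicities, and mention the .632 estimator of Efron (1983) among the methods that the framework can handle. They state no theorem for it. This estimator mixes the leave-one-out bootstrap error with the resubstitution error, and their selection argument does not cover the second component. We ask how much of the optimality survives.

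It has long been known that the .632 estimator is optimistic for predictors that memorize the learning set (Breiman et al., 1984; Kohavi, 1995). Efron and Tibshirani (1997) introduced the .632+ rule to repair this defect. In linear regression, a bias calculation suggests the weight $2/3$ in place of .632 (Davison and Hinkley, 1997). More recently, Park and Lee (2026) derived the limit of the .632 estimator in logistic models with dimension proportional to the sample size. These works concern the assessment of a given predictor. For selection, optimality is known for leave-one-out cross-validation of kernel predictors (Härdle and Marron, 1985) and for a different bootstrap penalty applied to histograms (Arlot, 2009). Arlot and Celisse (2010) note how little theory supports the .632 rules, and we know of no earlier result giving their oracle ratio.

The present article finds this ratio for kernel regression. Let $B$ and $V$ be the leading integrated squared bias and variance. Up to terms that do not depend on the bandwidth, the conditional risk, the leave-one-out bootstrap error and the resubstitution error behave respectively as

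$$B+V,\qquad B+2V,\qquad B+(1-2\rho)V .$$

Weights $1-1/e$ and $1/e$ on the last two give $V$ the coefficient $(2e-1-2\rho)/e$. When $\rho>e-1/2$, the criterion therefore rewards variance. It does so at arbitrarily small levels of overfitting, where the .632+ correction is of second order and cannot help.

This mechanism is the minimal penalty phenomenon of Birgé and Massart (2007), developed for linear smoothers by Arlot and Bach (2009) and for kernel density estimators by Lerasle et al. (2016). Our contribution is to prove that the .632 and .632+ rules cross the minimal penalty for standard kernels in low dimension, and to establish what happens on each side. Consistency also depends on bandwidths of order $n^{-1/d}$, where the expansions above are invalid. There we use a Poisson limit and an inequality that holds at every intensity.

Section 2 gives the model and the estimators. Section 3 contains the results for model selection, and Section 4 a consequence for performance assessment. Section 5 discusses the findings and their restrictions.

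## 2 Bootstrap risk estimation

### 2.1 Prediction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with distribution $P$ and empirical distribution $P_n$. The variable $X$ lies in the torus $\mathbb R^d/\mathbb Z^d$, with distance $|x-x'|$; this removes boundary effects. Put $m(x)=E(Y\mid X=x)$, $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$ and $\varepsilon_i=Y_i-m(X_i)$.

**(A1)** $|Y|\le M$. The density $f$ of $X$ and the function $m$ are twice continuously differentiable, $f>0$, and $m$ is not constant. The function $\sigma^2$ is continuous and positive.

**(A2)** The kernel $W:[0,\infty)\to[0,1]$ is nonincreasing and log-concave. It is scaled so that $W(0)=1$ and $\int_{\mathbb R^d}W(|u|)\,du=1$.

Condition (A2) implies that $W$ decays at least exponentially and that $W(2t)\le W(t)^2$. Define

$$\rho=\Big(\int_{\mathbb R^d}W(|u|)^2du\Big)^{-1}\ge1 .$$

With $a_j(x)=W(|x-X_j|/h)$, the *Nadaraya–Watson predictor* trained on $N_j$ copies of observation $j$ is

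$$C_h(x)=\frac{\sum_jN_ja_j(x)Y_j}{\sum_jN_ja_j(x)},\qquad 0/0=0 .$$

We write $C_h(x\mid P_n)$ when every $N_j$ equals one. For a loss function $L$, its *conditional risk* is $\tilde\theta_n(h)=\int L(y,C_h(x\mid P_n))\,dP$. The optimal risk is denoted by $\theta_{opt}$.

### 2.2 Risk estimators

Let $S_n=(N_1,\dots,N_n)$ count $n$ independent uniform draws from $\{1,\dots,n\}$, made independently of the data. Let $P^0_{n,S_n}$ be the resulting weighted training distribution. Let $P^1_{n,S_n}$ be the empirical distribution of the $n_1$ observations with $N_i=0$, taken to be zero if $n_1=0$. The *resubstitution* and *leave-one-out bootstrap* estimators are

$$\hat\theta^{LS}(h)=\int L(y,C_h(x\mid P_n))\,dP_n,\qquad
\hat\theta^{B}(h)=E_{S_n}\int L(y,C_h(x\mid P^0_{n,S_n}))\,dP^1_{n,S_n}.$$

Here $E_{S_n}$ is either the exact expectation or an average over any number of independent replicates, the same for all $h$. For a fixed weight $w\in(0,1]$, put

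$$\hat\theta^{w}=w\hat\theta^{B}+(1-w)\hat\theta^{LS}.$$

The *.632 estimator* has $w=1-1/e$.

The *.632+ estimator* also uses the no-information error $\hat\theta^0(h)=n^{-2}\sum_{i,j}L(Y_i,C_h(X_j\mid P_n))$. Let $\hat\theta'=\min(\hat\theta^B,\hat\theta^0)$. Set $\hat R=(\hat\theta'-\hat\theta^{LS})/(\hat\theta^0-\hat\theta^{LS})$ if $\hat\theta'>\hat\theta^{LS}$, and $\hat R=0$ otherwise. For a general weight, the corrected estimator is

$$\hat\theta^{w+}=\hat\theta^w+\Gamma,\qquad
\Gamma=(\hat\theta'-\hat\theta^{LS})\,\frac{w(1-w)\hat R}{1-(1-w)\hat R}.$$

The correction $\Gamma$ is nonnegative and bounded. Moreover,

$$\hat\theta^0\ge\min_z\int L(y,z)\,dP_n,\qquad\text{and}\qquad
\Gamma\le\frac{(\hat\theta^B-\hat\theta^{LS})^2}{\hat\theta^0-\hat\theta^{LS}}\quad\text{if }\hat\theta^0>\hat\theta^{LS}.\tag{1}$$

### 2.3 Risk estimation in model selection

**(A3)** The candidate bandwidths form a deterministic grid $h_1<\dots<h_{K(n)}$, with $K(n)=o(n^{1/20})$, $\max_kh_{k+1}/h_k\to1$ and $h_{K(n)}\to0$. Also $n^{1/(d+4)}h_1\to0$ and $n^{1/(d+4)}h_{K(n)}\to\infty$. The grid is either *narrow*, meaning $nh_1^d\to\infty$, or *wide*, meaning that $nh_1^d$ has a finite positive limit.

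Let $\hat\theta$ stand for either $\hat\theta^w$ or $\hat\theta^{w+}$, and let $\hat h$ minimize it over the grid. The oracle $\tilde h$ minimizes $\tilde\theta_n$ over the grid. We study

$$\mathcal R_n=\frac{\tilde\theta_n(\hat h)-\theta_{opt}}{\tilde\theta_n(\tilde h)-\theta_{opt}} .$$

The results are expressed through

$$\kappa=1+w-2(1-w)\rho,\qquad \alpha=\frac d{d+4}.$$

For $w=1-1/e$, the sign of $\kappa$ is that of $e-1/2-\rho$.

**Table 1:** *The index $\rho$ for common kernels. The threshold is $e-1/2\approx2.218$.*

| Kernel | $W(t)$, up to scale | $\rho$ | Above the threshold |
|---|---|---|---|
| Laplace | $e^{-t}$ | $2^d$ | $d\ge2$ |
| Gaussian | $e^{-t^2}$ | $2^{d/2}$ | $d\ge3$ |
| Triangular | $(1-t)_+$ | $(d+2)/2$ | $d\ge3$ |
| Epanechnikov | $(1-t^2)_+$ | $(d+4)/4$ | $d\ge5$ |
| Uniform | $I(t\le1)$ | $1$ | never |

## 3 Results for model selection

Conditions (A1)–(A3) hold throughout. The letters $c,C$ denote positive constants that do not depend on $n$ or $h$. Write $\lambda=nh^d$ and $r=h^4+1/\lambda$. On the grid, $\lambda$ is bounded away from zero. Since $r\ge n^{-4/(d+4)}$,

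$$(r/n)^{1/2}\le r\,n^{-1/10}.\tag{2}$$

We use the Rosenthal, Efron–Stein and bounded differences inequalities (Boucheron et al., 2013), together with three facts about $S_n$.

- The moments of $N_1$ of each order are bounded in $n$.
- $\sum_jN_j^2$ equals $n$ plus twice the number of coinciding pairs of draws. It therefore has mean $2n-1$ and variance at most $2n$.
- Changing one draw changes $n_1$ by at most one. Hence $\mathrm{Var}\,n_1=O(n)$, and $n/8\le n_1\le7n/8$ except with exponentially small probability.

Bounds in $L_1$ pass to averages, so it suffices to prove them for one bootstrap replicate. The first lemma deals with small bandwidths.

**Lemma 1** *Let $\ell(x,y,z)$ be bounded by a constant, and Lipschitz in $z\in[-M,M]$ with constant at most $n$. Compute $\tilde\theta_n$, $\hat\theta^{LS}$ and $\hat\theta^B$ with $\ell(x,y,C_h(x))$ as the loss. If $\lambda\le n^{1/10}$, each lies within $Cn^{-1/4}$ of its mean in $L_1$.*

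**Proof.** Let $\delta=n^{-3/(4d)}$, so that $\delta/h\ge n^{3/(20d)}$. Truncate the predictor by discarding observations farther than $\delta$ from $x$.

Suppose that some training observation lies within $\delta/2$ of $x$. The retained weight is at least $W(\delta/2h)$, and the discarded weight is at most $nW(\delta/2h)^2$. The prediction thus changes by at most $2MnW(\delta/2h)$, which tends to zero faster than any power of $n$.

Such an observation always exists in resubstitution. At a point independent of the training set, it fails to exist with probability at most $(1-c\delta^d)^{n/8}+Ce^{-cn}$. Truncation therefore changes each statistic by $O(1/n)$ in $L_1$. Replacing the divisor $n_1$ by $En_1$ costs a further $O(n^{-1/2})$.

The resulting statistics depend on at most $2n$ independent inputs, namely the observations and the draws. Replacing one input affects only the losses at points in two balls of radius $\delta$. These balls have probability $O(\delta^d)$, and the number of $X_i$ in them has second moment $O(n^2\delta^{2d})$. The change in each statistic thus has second moment $O(\delta^{2d})$. By the Efron–Stein inequality, the variance is $O(n\delta^{2d})=O(n^{-1/2})$. □

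The second lemma describes the predictor when $\lambda$ stays bounded. Fix $x$ and $\lambda_0\in(0,\infty)$. Let $\{u_j\}$ be a Poisson process on $\mathbb R^d$ with rate $\lambda_0f(x)$, and put $a_j=W(|u_j|)$. For binary outcomes, attach independent marks $Y_j\in\{-1,1\}$ with mean $m(x)$. Define

$$T=\sum a_j,\qquad Q=\sum a_j^2,\qquad H=\sum a_jY_j .$$

Define $T_*,Q_*,H_*$ in the same way, after multiplying each $a_j$ by an independent Poisson(1) variable.

**Lemma 3.0 notation.** Starred variables will always refer to bootstrap training, and unstarred ones to training on the full sample.

**Lemma 2** *Suppose that $W>0$ and $nh^d\to\lambda_0$. Then*

$$\Big(\sum_jN_ja_j(x),\ \sum_jN_j^2a_j(x)^2\sigma^2(X_j)\Big)$$

*converges in distribution to $(T,\sigma^2(x)Q)$ when $N_j\equiv1$, and to $(T_*,\sigma^2(x)Q_*)$ for bootstrap multiplicities. If $Y\in\{-1,1\}$, the sum $\sum_jN_ja_j(x)Y_j$ converges jointly to $H$ or $H_*$. The variables $T,T_*$ are positive, and $H,H_*$ have no atoms.*

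**Proof.** The fraction of bootstrap multiplicities equal to $l$ converges in probability to $e^{-1}/l!$. Condition on $S_n$. By the Poisson limit theorem and the continuity of $f$, the rescaled points $(X_j-x)/h$ of multiplicity $l$ converge on each ball to a Poisson process, independently over $l$. Continuity of $m$ and $\sigma^2$ gives the marks. Terms whose rescaled distance or multiplicity exceeds $R$ have an expected absolute sum that tends to zero as $R\to\infty$, uniformly in $n$. This proves convergence.

Since $W>0$, the limits are infinitely divisible with infinite Lévy measure. This gives positivity of $T,T_*$ and the absence of atoms (Sato, 1999, Theorem 27.4). □

### 3.1 Squared error loss function

Let $\hat\theta^{B}_{opt}$ and $\hat\theta^{LS}_{opt}$ be the two risk estimators evaluated at the fixed predictor $m$. Neither depends on $h$, and both equal $\theta_{opt}+O_P(n^{-1/2})$. Put

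$$\tilde\Delta=\tilde\theta_n-\theta_{opt},\qquad\Delta^B=\hat\theta^B-\hat\theta^B_{opt},\qquad\Delta^{LS}=\hat\theta^{LS}-\hat\theta^{LS}_{opt}.$$

Define $B=bh^4$ and $V=\tau/(\rho\lambda)$, where

$$b=\Big(\int u_1^2W(|u|)\,du\Big)^2\int\Big(\tfrac12\nabla^2m+\frac{\nabla m\cdot\nabla f}{f}\Big)^2f\,dx,\qquad\tau=\int\sigma^2dx,$$

and $\nabla^2$ is the Laplacian. If $b$ were zero, then $\mathrm{div}(f^2\nabla m)=0$, and integration against $m$ would force $m$ to be constant. So $b>0$, and $B+V$ is of exact order $r$.

**Lemma 3** *Each $\Delta\in\{\tilde\Delta,\Delta^B,\Delta^{LS}\}$ satisfies $\max_h|\Delta-E\Delta|/r\xrightarrow{P}0$, where the maximum is over the grid. Up to errors $r\{o(1)+O(\lambda^{-1/2})\}$, uniform over the grid, the three expectations are respectively*

$$B+V,\qquad B+2V,\qquad B+(1-2\rho)V .$$

**Proof.** For the first statement, Markov's inequality and $K(n)=o(n^{1/20})$ reduce the task to showing that

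$$E|\Delta-E\Delta|\le Crn^{-1/20}.\tag{3}$$

For $\lambda\le n^{1/10}$ this follows from Lemma 1, since $r\ge1/\lambda$. The four steps below compute the expectations for all $\lambda$ and prove (3) for $\lambda\ge n^{1/10}$.

*Step 1: linearization.* We treat $N_j\equiv1$ and bootstrap multiplicities together. At a point $x$, define

$$\bar T=nEa_1,\qquad\zeta=1-\frac{\sum_jN_ja_j}{\bar T},\qquad D=C_h-m,\qquad D^\circ=\frac{\sum_jN_ja_j(Y_j-m(x))}{\bar T},$$

and $\bar D=ED^\circ$. Then $\bar T=\lambda f(x)(1+o(1))$ and $|D|\le2M$. Also $D=D^\circ+D\zeta$, even if the total weight is zero.

Let $|\cdot|_f$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(f)$. Taylor's formula gives $\sup_x|\bar D|\le Ch^2$ and $|\bar D|_f^2=B(1+o(1))$. Because $\sum_jN_j=n$, the conditional means of $\zeta$ and $D^\circ$ given $S_n$ are $0$ and $\bar D$. Apply Rosenthal's inequality given $S_n$, use $Ea_1^q\le Ch^d$, and average over $S_n$. For each fixed $q\ge2$ this yields, uniformly in $x$,

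$$\|\zeta\|_q+\|D^\circ-\bar D\|_q\le C_q\lambda^{-1/2}.$$

From $D=D^\circ+D\zeta$ and Hölder's inequality,

$$\|D\|_q\le C_qr^{1/2},\qquad\|D-D^\circ\|_q\le C_q(r/\lambda)^{1/2}.\tag{4}$$

In particular, $E\big||D|_f^2-|D^\circ|_f^2\big|\le Cr\lambda^{-1/2}$.

*Step 2: the conditional risk.* Write $D^\circ=\bar D+\sum_jN_j\xi_j$, where the $\xi_j$ are centered i.i.d. functions. A change of variables gives $|\xi_j|_f^2\le C/(n\lambda)$ and $nE|\xi_1|_f^2=V(1+o(1))$. Young's convolution inequality gives $E\langle g,\xi_1\rangle^2\le Cn^{-2}|g|_f^2$ for every $g$. Now

$$|D^\circ|_f^2=|\bar D|_f^2+2\sum_jN_j\langle\bar D,\xi_j\rangle+\sum_jN_j^2|\xi_j|_f^2+\sum_{i\ne j}N_iN_j\langle\xi_i,\xi_j\rangle .$$

The three sums have variances $O(h^4/n)$, $O(1/(n\lambda^2))$ and $O(1/(n\lambda))$, each of which is $O(r/n)$. The total has mean $|\bar D|_f^2+E(\sum_jN_j^2)\,E|\xi_1|_f^2$. This is $B+V+o(r)$ for the full sample and $B+2V+o(r)$ for a bootstrap sample. By Step 1 and (2), $|D|_f^2$ lies within $Cr(\lambda^{-1/2}+n^{-1/10})$ of this mean in $L_1$. This settles $\tilde\Delta$.

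*Step 3: the bootstrap estimator.* Condition on $S_n$ and the training observations. One replicate of $\Delta^B$ is then an average of $n_1$ i.i.d. terms $D(X_i)^2-2\varepsilon_iD(X_i)$, with mean $|D|_f^2$ and variance at most $C|D|_f^2$. Its $L_1$ distance from $|D|_f^2$ is therefore at most $C(r/n)^{1/2}$. Step 2 and (2) settle $\Delta^B$.

*Step 4: the resubstitution estimator.* Let $D_{-i}$ be the error function of the predictor trained without observation $i$, and put $D_i=D_{-i}(X_i)$. Let $s_i=1/(1+\sum_{j\ne i}a_j(X_i))$. The $i$th residual equals $(1-s_i)(\varepsilon_i-D_i)$, so

$$\Delta^{LS}=\frac1n\sum_i|D_{-i}|_f^2+\frac1n\sum_iG_i-\frac1n\sum_i(2s_i-s_i^2)(\varepsilon_i-D_i)^2,\tag{5}$$

where $G_i=D_i^2-2\varepsilon_iD_i-|D_{-i}|_f^2$. Step 2, with sample size $n-1$, handles the first average.

For the third average, let $\zeta_i=1-1/(s_i\bar T(X_i))$. As in Step 1, $\|\zeta_i\|_q\le C_q\lambda^{-1/2}$. The identity $s_i=(1+\zeta_i+\zeta_i^2)/\bar T(X_i)+s_i\zeta_i^3$ and the bound $s_i\le1$ give $\|s_i-1/\bar T(X_i)\|_q\le C_q\lambda^{-3/2}$. By (4), the third average is within $Cr\lambda^{-1/2}$ in $L_1$ of $n^{-1}\sum_i2\varepsilon_i^2/\bar T(X_i)$. The latter has mean $2\rho V(1+o(1))$ and variance $O(r/n)$.

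Each $G_i$ has mean zero given all observations other than the $i$th. The expectation of (5) is thus as claimed.

It remains to bound the second average when $\lambda\ge n^{1/10}$. We use the stability argument of Kumar et al. (2013) and Bayle et al. (2020). Let $G_1'$ and $G_2'$ be the versions of $G_1$ and $G_2$ in which observations 1 and 2 are both removed from training. Conditional centering gives

$$EG_1G_2=E(G_1-G_1')(G_2-G_2')\le E(G_1-G_1')^2 .$$

Restoring observation 2 changes the prediction at $X_1$ by at most $2M\min(1,a_2(X_1)/T')$, where $T'=\sum_{j>2}a_j(X_1)$. The moment bounds give $\Pr(T'<\bar T(X_1)/2)\le C\lambda^{-20}$. Hence

$$E(G_1-G_1')^2\le Ch^d/\lambda^2+C\lambda^{-20}\le C/(n\lambda).$$

Since $EG_1^2\le Cr$, the second average has variance $O(r/n)$. With (2), this proves (3). □

Efron's original form of the leave-one-out bootstrap, with exact expectations, weights each replicate by $n_1/En_1$. By the Cauchy–Schwarz inequality, this changes $\Delta^B$ by $O((r/n)^{1/2})$ in $L_1$, and changes $\hat\theta^B$ by $O(n^{-1/2})$ for any bounded loss. All results below therefore cover that form too.

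**Theorem 1** *Assume (A1)–(A3) and the squared error loss. Let $\hat h$ minimize $\hat\theta=\hat\theta^w$ or $\hat\theta=\hat\theta^{w+}$.*

*(a) If $\kappa>0$ and the grid is narrow, then*

$$\hat h/\tilde h\xrightarrow{P}\kappa^{1/(d+4)},\qquad\mathcal R_n\xrightarrow{P}\kappa^{-\alpha}(1-\alpha+\alpha\kappa).\tag{6}$$

*(b) If $\kappa\le0$, then $\mathcal R_n\xrightarrow{P}\infty$ on either type of grid. If $\kappa<0$ and the grid is narrow, then $\hat h/h_1\xrightarrow{P}1$.*

*(c) If $\kappa<0$ and the grid is wide, there are constants $c,C>0$ such that, with probability tending to one,*

$$n\hat h^d\le C,\qquad\tilde\theta_n(\hat h)\ge\theta_{opt}+c,\qquad\hat\theta(\hat h)\le\theta_{opt}-c.\tag{7}$$

**Proof.** We first bound the risk at small bandwidths. Put $T_n=\sum_jN_ja_j(x)$ and $Q_n=\sum_jN_j^2a_j(x)^2\le T_n^2$. Given the design and $S_n$, the variance of $C_h(x)$ is at least $cQ_n/T_n^2$. By the Cauchy–Schwarz inequality, $E(Q_n/T_n^2)\ge(EQ_n)^2/ET_n^4\ge c\lambda^{-2}$. Thus, for each fixed $\Lambda$,

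$$E\tilde\Delta\text{ and }E\Delta^B\text{ are bounded away from zero on }\{\lambda\le\Lambda\}\text{ for large }n.\tag{8}$$

Combined with Lemma 3, this shows that, with probability tending to one,

$$cr\le\tilde\Delta\le Cr\quad\text{on the whole grid}.\tag{9}$$

Next, $\hat h$ minimizes $F=\hat\theta-w\hat\theta^B_{opt}-(1-w)\hat\theta^{LS}_{opt}$. We claim that, uniformly over the grid,

$$F=B+\kappa V+r\{o_P(1)+O(\lambda^{-1/2})\},\tag{10}$$

where the $O$ term has a deterministic bound. For $\hat\theta^w$ this is Lemma 3.

For $\hat\theta^{w+}$, (1) gives $\hat\theta^0\ge\theta_{opt}+\mathrm{Var}\,m(X)-o_P(1)$. So, with probability tending to one, $\hat\theta^0-\hat\theta^{LS}\ge c$ wherever $\lambda$ exceeds a large constant. There (1) and Lemma 3 give $\Gamma\le Cr^2+O_P(1/n)$, which fits in the remainder of (10). For the other bandwidths, $\Gamma$ fits in the remainder because it is bounded.

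*Part (a).* The remainder in (10) is uniformly $o_P(B+\kappa V)$. The function $B+\kappa V$ is minimized at $h^*(\kappa)=\{\kappa d\tau/(4b\rho n)\}^{1/(d+4)}$. Its value at $zh^*(\kappa)$, divided by its minimum, is $\alpha z^4+(1-\alpha)z^{-d}$. This expression has its unique minimum at $z=1$ and diverges at $0$ and $\infty$. By (A3), $\hat h/h^*(\kappa)\xrightarrow{P}1$. In the same way, $\tilde h/h^*(1)\xrightarrow{P}1$. Evaluating $B+V$ at the two bandwidths gives (6).

*Part (c).* Choose a large $\lambda_0>\lim nh_1^d$. With probability tending to one, the remainder in (10) is at most $\frac12\min(1,|\kappa|)(B+V)$ in absolute value whenever $\lambda\ge\lambda_0$. Put $V_0=\tau/(\rho\lambda_0)$.

At the first grid point with $\lambda\ge\lambda_0$, we have $F\le\frac12\kappa V_0+o(1)$. At every grid point with $\lambda\ge4\lambda_0$, we have $F\ge\frac32\kappa V\ge\frac38\kappa V_0$. Since $\kappa<0$, it follows that $n\hat h^d<4\lambda_0$ and $F(\hat h)\le\kappa V_0/3$. Together with (9), this gives (7).

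*Part (b).* By (9), it suffices to show that $\hat h=o_P(n^{-1/(d+4)})$. For $\kappa<0$ and a wide grid, this follows from (c).

For $\kappa<0$ and a narrow grid, $F(h_1)=(\kappa+o_P(1))V(h_1)$. For fixed $\eta>0$, uniformly over $h\ge(1+\eta)h_1$,

$$F(h)\ge(\kappa-o_P(1))(1+\eta)^{-d}V(h_1).$$

Hence $\hat h/h_1\xrightarrow{P}1$.

For $\kappa=0$, we have $F=B(1+o_P(1))$ uniformly over $h\ge\eta n^{-1/(d+4)}$. So $\hat h\le2\eta n^{-1/(d+4)}$ with probability tending to one, for every $\eta>0$. □

By the weighted arithmetic–geometric mean inequality, the limit of $\mathcal R_n$ in (6) equals one only when $\kappa=1$. This requires $w=2\rho/(1+2\rho)\ge2/3$. On narrow grids, the .632 rules are therefore not asymptotically optimal for any kernel satisfying (A2).

The failure is not due to our choice of benchmark. Dudoit and van der Laan's basic theorems use the conditional risk of the training-set predictors, averaged over $S_n$. By Step 3, the excess of this risk is $\Delta^B+o_P(r)$, uniformly over the grid. The same proof then gives (6) with $\kappa/2$ in place of $\kappa$, and leaves (b) and (c) unchanged. For that benchmark, the limit is one only when $w=1$.

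### 3.2 Consistency on wide grids

Theorem 1 leaves open whether a criterion with $\kappa>0$ could still fall below $\theta_{opt}$ at some bounded $\lambda$. For the Gaussian kernel with $d=2$, the .632 rule has $\kappa\approx0.16$, so there is little room for higher-order terms. The next lemma excludes this possibility.

**Lemma 4** *Let $W(t)=\exp\{-(t/t_0)^\beta\}$ with $\beta\ge d$. For the variables of Lemma 2, at every positive rate,*

$$v_*=E\frac{Q_*}{T_*^2}\qquad\text{and}\qquad v_0=1-E\frac{T^2+Q}{(1+T)^2}$$

*satisfy $1.7\,v_*>v_0$.*

**Proof.** The $a_j$ form a Poisson process on $(0,1)$ with intensity $\varphi(a)\,da/a$, where $\varphi(a)$ is proportional to $(\log(1/a))^{d/\beta-1}$. Since $\beta\ge d$, the function $\varphi$ is nondecreasing. With $N$ a Poisson(1) variable, the Laplace exponents of $T$ and $T_*$ are

$$\psi(t)=\int_0^1(1-e^{-ta})\,\varphi(a)\frac{da}a,\qquad\psi_*(t)=E\psi(Nt).$$

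Both increase from $0$ to $\infty$, and $\psi_*\le\psi$ by concavity. Put $g=-t\psi''/\psi'$ and $g_*=-t\psi_*''/\psi_*'$.

The Mecke formula gives $E(Qe^{-tT})=-\psi''e^{-\psi}$, and likewise for the starred variables. Use $z^{-1}=\int_0^\infty e^{-tz}dt$ and $z^{-2}=\int_0^\infty te^{-tz}dt$. After one integration by parts in $v_0$,

$$v_*=\int_0^\infty g_*\,\psi_*'e^{-\psi_*}dt,$$

$$v_0=\int_0^\infty(2-t+t\psi'')e^{-t-\psi}dt=\int_0^\infty\{1-(1-t)e^{-t}-e^{-t}g\}\,\psi'e^{-\psi}dt .$$

We now compare with the case of constant $\varphi$. The quantity $g(t)$ is the average of $ta$ under the weight $e^{-ta}\varphi(a)\,da$. Since $E(N^2z^N)=(1+z)E(Nz^N)$, the quantity $g_*(t)$ is the average of $ta(1+e^{-ta})$ under the weight $E(Ne^{-tNa})\varphi(a)\,da$. Both averaged functions increase with $a$. By Chebyshev's association inequality, each average is at least its value for constant $\varphi$.

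Write $s=1-e^{-t}$ and $y=s/2+s^2/6$. For $\varphi\equiv1$ we have $\psi'=s/t$ and $\psi_*'=(1-e^{-s})/t$. Therefore

$$g\ge g_0:=1-\frac t{e^t-1}=\sum_{j\ge1}\frac{s^j}{j(j+1)}\ge y,$$

$$g_*\ge1-(1-g_0)\frac s{e^s-1}\ge1-\frac{1-y}{1+y}=\frac{2y}{1+y}.$$

The expression in braces in $v_0$ is at most $2s-g_0\le2s-y$. The function $2y/(1+y)$ increases with $t$. Since $\psi_*\le\psi$, the density $\psi_*'e^{-\psi_*}$ is stochastically larger than $\psi'e^{-\psi}$. It follows that

$$1.7\,v_*-v_0\ge\int_0^\infty y\Big\{\frac{3.4}{1+y}+1-\frac{12}{3+s}\Big\}\psi'e^{-\psi}dt .$$

Finally, $y\le2s/3$, so the last expression in braces is at least

$$\frac{2s^2-4.8s+3.6}{(3+2s)(3+s)} .$$

The numerator has negative discriminant and is thus positive. □

**Theorem 2** *Assume (A1)–(A3), the squared error loss and a wide grid. Suppose that either $w=1$, or $w\ge0.63$ and $W(t)=\exp\{-(t/t_0)^\beta\}$ with $\beta\ge d$. Then $\kappa>0$, and (6) holds for both $\hat\theta^w$ and $\hat\theta^{w+}$.*

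**Proof.** In the first case $\kappa=2$. In the second, $\rho=2^{d/\beta}\le2$, so $\kappa\ge5w-3>0$.

We show that $wE\Delta^B+(1-w)E\Delta^{LS}$ is eventually bounded away from zero on $\{\lambda\le\Lambda\}$, for each fixed $\Lambda$. For $w=1$ this is (8). In the second case, by compactness, it is enough to consider sequences with $\lambda\to\lambda_0\in(0,\infty)$. Bound each squared error below by its conditional variance given the design and $S_n$. Lemma 2 and Fatou's lemma give

$$\liminf E\Delta^B\ge\int v_*\,\sigma^2f\,dx,\qquad\liminf E\Delta^{LS}\ge-\int v_0\,\sigma^2f\,dx,$$

where $v_*$ and $v_0$ are taken at rate $\lambda_0f(x)$. Since $w>1.7(1-w)$, Lemma 4 gives $wv_*-(1-w)v_0>0$ at every $x$, as required.

By Lemma 3 and $\Gamma\ge0$, the criterion $F$ is bounded away from zero on $\{\lambda\le\Lambda\}$ with probability tending to one. Near $h^*(\kappa)$ it tends to zero. Hence $n\hat h^d\xrightarrow{P}\infty$, and $n\tilde h^d\xrightarrow{P}\infty$ by (9). For $\Lambda_n\to\infty$ slowly enough, both bandwidths lie in the narrow subgrid $\{\lambda\ge\Lambda_n\}$ with probability tending to one. Theorem 1(a) applies to this subgrid. □

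**Corollary 1** *Assume (A1), (A3), the squared error loss, the Gaussian kernel and a wide grid. The .632 and .632+ selectors satisfy $\tilde\theta_n(\hat h)\xrightarrow{P}\theta_{opt}$ if and only if $d\le2$. To three decimals, the limit of $\mathcal R_n$ is $1.020$ for $d=1$ and $1.325$ for $d=2$. For $d\ge3$, $\mathcal R_n$ is of exact order $n^{4/(d+4)}$ in probability. For the uncorrected bootstrap, $w=1$, the limit of $\mathcal R_n$ is below $1.062$ in every dimension.*

**Proof.** For $w=1-1/e$ we have $\kappa=(2e-1-2^{1+d/2})/e$. This is about $0.5916$ for $d=1$, about $0.1606$ for $d=2$, and negative for $d\ge3$. Apply Theorem 2, Theorem 1(c) and (9). For $w=1$ the limit is $2^{-\alpha}(1+\alpha)\le2/(e\log2)<1.062$. □

Changing the weight only moves the critical dimension. For every fixed $w<1$, Theorem 1(c) applies to the Gaussian kernel as soon as $2^{d/2}>(1+w)/(2-2w)$.

### 3.2.1 Scope

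Corollary 1 concerns regression. The .632 rules were designed for misclassification rates, to which we now turn.

### 3.3 Indicator loss function

Let $Y\in\{-1,1\}$ and $L(y,z)=I(y\ne\mathrm{sign}\,z)$, with $\mathrm{sign}\,0=1$. The same threshold appears.

We use the local limit theorem of Stone (1965). Let $U_k$ be a sum of $k$ i.i.d. nonlattice variables with mean zero and variance $v$, and let $\phi_v$ be the $N(0,v)$ density. Then, for each bounded interval $I$,

$$\sqrt k\,\Pr(U_k+z\in I)-|I|\,\phi_v(z/\sqrt k)\to0\quad\text{uniformly in }z.$$

**Theorem 3** *Assume (A1)–(A3), binary outcomes, the indicator loss, $W>0$ and a wide grid. Suppose that $\mathcal Z=\{m=0\}$ is nonempty and that $\nabla m\ne0$ on $\mathcal Z$. If $\kappa<0$, then there are constants $c,C>0$ such that (7) holds with probability tending to one, for both $\hat\theta^w$ and $\hat\theta^{w+}$.*

**Proof.** *Step 1: bounded $\lambda$.* With the variables of Lemma 2 at rate $\lambda_0f(x)$, define

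$$\pi=\int|m|\Pr(mH<0)f\,dx,\qquad\pi_*=\int|m|\Pr(mH_*<0)f\,dx,$$

$$\pi_0=\int\Pr(-1<Y'H<0)f\,dx,$$

where $Y'\in\{-1,1\}$ is independent of $H$ and has mean $m(x)$.

Bound the indicator loss above and below by ramp functions of $yz$ of width $1/n$. By Lemma 1, the statistics computed from these ramps are within $o_P(1)$ of their means, uniformly over grid points with $\lambda\le n^{1/10}$. By Lemma 2 and the absence of atoms, the upper and lower means have the same limits when $\lambda\to\lambda_0$. In resubstitution an observation has weight one in its own prediction, so the limiting error event is $Y'H<-1$. Hence, when $\lambda\to\lambda_0$,

$$\tilde\theta_n\xrightarrow{P}\theta_{opt}+\pi,\qquad\hat\theta^B\xrightarrow{P}\theta_{opt}+\pi_*,\qquad\hat\theta^{LS}\xrightarrow{P}\theta_{opt}+\pi-\pi_0.\tag{11}$$

The variable $H$ is a difference of independent nonnegative variables with unbounded support, so $\pi>0$ for every $\lambda_0$. By compactness, for each $\Lambda$ there is $c>0$ such that $\tilde\theta_n\ge\theta_{opt}+c$ throughout $\{\lambda\le\Lambda\}$, with probability tending to one.

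*Step 2: the limits for large $\lambda_0$.* In a tubular neighborhood of $\mathcal Z$, use coordinates $x_0\in\mathcal Z$ and $z=\sqrt{\lambda_0}\,m(x)$. For fixed $(x_0,z)$ and $\lambda_0\to\infty$, the volume element is asymptotic to $\lambda_0^{-1/2}|\nabla m(x_0)|^{-1}dz\,dx_0$, where $dx_0$ is surface measure. Write $f_0=f(x_0)$. The central limit theorem gives

$$H/\sqrt{\lambda_0}\Rightarrow N(f_0z,\,f_0/\rho),\qquad H_*/\sqrt{\lambda_0}\Rightarrow N(f_0z,\,2f_0/\rho).$$

Fourth moments bound $\Pr(mH<0)$ and $\Pr(mH_*<0)$ by $C(1+\lambda_0m^2)^{-2}$. This justifies dominated convergence and makes the region away from $\mathcal Z$ negligible. Put $\tau'=\frac12\int_{\mathcal Z}|\nabla m|^{-1}dx_0$. The standard normal distribution function satisfies $\int|z|\Phi(-|z|/s)\,dz=s^2/2$, so

$$\lambda_0\pi\to\tau'/\rho,\qquad\lambda_0\pi_*\to2\tau'/\rho .$$

Each mark $Y_j$ is a fair sign with probability $1-|m|$, and equals $\mathrm{sign}\,m$ otherwise. So $H$ is a sum of $\lfloor\lambda_0f(1-|m|)\rfloor$ i.i.d. symmetric atomless variables of variance $1/\rho$, plus an independent remainder. The remainder divided by $\sqrt{\lambda_0}$ tends to $f_0z$ in probability. By Stone's theorem, $\sqrt{\lambda_0}\Pr(-1<Y'H<0)$ tends to the $N(f_0z,f_0/\rho)$ density at zero. The integral of this limit over $z$ is $1/f_0$. Fatou's lemma gives $\liminf\lambda_0\pi_0\ge2\tau'$. Also $\pi_0\to0$, since $|H|\to\infty$ in probability wherever $m\ne0$.

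Because $m$ takes both signs, the best constant classifier has risk strictly above $\theta_{opt}$. By (1) and (11), $\Gamma\le C(\lambda_0^{-2}+\pi_0^2)+o_P(1)$ for large $\lambda_0$. Both criteria are therefore at most $\theta_{opt}+\Psi(\lambda_0)+o_P(1)$, where

$$\Psi(\lambda_0)=w\pi_*+(1-w)(\pi-\pi_0)+C(\lambda_0^{-2}+\pi_0^2).$$

Since $\kappa<0$ forces $w<1$, the term $C\pi_0^2$ is negligible against $(1-w)\pi_0$. Thus $\limsup\lambda_0\Psi(\lambda_0)\le\kappa\tau'/\rho<0$. Fixing a large $\lambda_0$, we obtain $c_1>0$ such that $\hat\theta(\hat h)\le\theta_{opt}-c_1$ with probability tending to one.

*Step 3: large $\lambda$ is not selected.* Each bootstrap replicate is within $O(n^{-1/2})$ in $L_1$ of a conditional risk. Hence $\hat\theta^B\ge\theta_{opt}-o_P(1)$ uniformly over the grid.

Let $J(h)=\int|C_h(x\mid P_n)-m(x)|\,dP_n$. In the notation of Lemma 3,

$$C_h(X_i\mid P_n)-m(X_i)=D_i+s_i(\varepsilon_i-D_i),$$

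which is within $C\lambda^{-1/2}$ of $\bar D(X_i)$ in $L_1$. Recall that $\sup|\bar D|\le Ch^2$. Use Lemma 1 for $\lambda\le n^{1/10}$, and Markov's inequality with a union bound for larger $\lambda$. This gives $\max_{\lambda\ge\Lambda}J\le C\Lambda^{-1/2}+o_P(1)$. For any $\eta>0$,

$$I(y\ne\mathrm{sign}\,z)\ge I(y\ne\mathrm{sign}\,m)-I(|m|\le\eta)-|z-m|/\eta .$$

Taking $\eta=\Lambda^{-1/4}$ yields

$$\min_{\lambda\ge\Lambda}\hat\theta^{LS}\ge\theta_{opt}-\Pr(|m(X)|\le\Lambda^{-1/4})-C\Lambda^{-1/4}-o_P(1).$$

For a large fixed $\Lambda$, both criteria thus exceed $\theta_{opt}-c_1$ throughout $\{\lambda\ge\Lambda\}$, with probability tending to one. Then $n\hat h^d<\Lambda$, and Step 1 completes the proof. □

## 4 Results for predictor performance assessment

Dudoit and van der Laan also give conditions under which risk estimators are asymptotically linear. Lemma 3 shows when the present estimators have this property at a well-chosen bandwidth.

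**Corollary 2** *Assume (A1)–(A3), the squared error loss and exact bootstrap expectations. Let $h$ be a deterministic sequence of grid points of exact order $n^{-1/(d+4)}$. Then both $\hat\theta^w$ and $\hat\theta^{w+}$ satisfy*

$$\hat\theta(h)-\tilde\theta_n(h)=\frac1n\sum_{i=1}^n(\varepsilon_i^2-\theta_{opt})+(\kappa-1)V+o_P(n^{-4/(d+4)}).$$

*The terms after the sum are $o_P(n^{-1/2})$ if $d\le3$. If $\kappa\ne1$, this holds only for $d\le3$.*

**Proof.** We have $\hat\theta^{LS}_{opt}=n^{-1}\sum_i\varepsilon_i^2$ and, by symmetry, $\hat\theta^B_{opt}=\Pr(n_1>0)\,\hat\theta^{LS}_{opt}$. Subtract $\tilde\Delta=B+V+o_P(r)$ from (10), and note that $V$ is of exact order $n^{-4/(d+4)}$. □

The two uses of a risk estimator can thus give opposite verdicts. For the Gaussian kernel with $d=3$, the .632 estimator is asymptotically linear at the asymptotically optimal bandwidth. Yet minimizing it over a wide grid gives an inconsistent predictor, and by (7) the reported error is lower than the risk of any predictor.

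## 5 Summary and discussion

Under (A1)–(A3), the optimality of cross-validated selection does not extend to the .632 and .632+ rules. For the squared error loss on narrow grids, they lose an explicit constant factor when $\rho<e-1/2$ and an unbounded factor otherwise. On wide grids they are inconsistent above the threshold. For the Gaussian kernel, the dividing line falls between dimensions two and three.

In the language of penalties, $\hat\theta^w$ adds approximately $w(1+2\rho)V$ to the resubstitution error. The unbiased penalty is $2\rho V$, and the minimal penalty is $(2\rho-1)V$. No fixed $w<1$ stays above the minimal penalty for all kernels and dimensions. The uncorrected leave-one-out bootstrap does, and in our regression model its excess risk is asymptotically within 6.2% of the oracle's.

Several questions remain. We have not treated domains with a boundary. Below the threshold and for $w<1$, consistency on wide grids is proved only in the cases of Theorem 2; for the .632 weight, these settle the Gaussian and Laplace kernels in every dimension. For the indicator loss, we prove only the negative half of the dichotomy. Finally, we expect the same threshold for smoothing splines and kernel ridge regression, with $\rho$ replaced by $\mathrm{tr}(A)/\mathrm{tr}(A^2)$ for the smoothing matrix $A$. The present proofs do not cover these predictors.
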